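# Polynomial Time Inference Beyond Residual Automata for Two Random Models of NFA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give two randomized polynomial time algorithms that infer non deterministic automata exactly, in settings where every equivalent deterministic or residual automaton can be exponentially large.

The target of the first is the union of $k$ independent random $n$-state *DFAs*, each state being final with probability $f$. We assume $k\le n^{\varepsilon}$, $f\ge n^{-\varepsilon}$ and $(1-f)^k\ge n^{-\varepsilon}$, for a small constant $\varepsilon$. Given these parameters and the classification of the words of length $O(\log n)$, the algorithm outputs, with high probability, an equivalent *NFA* with at most $kn+\sqrt n$ states. With high probability, every residual automaton for the target has at least $n^{k/2}$ states.

The second uses membership and equivalence queries, and only the final states of its target are random. The transitions may be chosen by an adversary, provided that no word reaches more than $1/(2f)$ states and that some known letters act as permutations with sufficiently large orbits. Its output has no more states than the target.

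## 1 Introduction

The polynomial guarantees of the classical algorithms for regular inference refer to a canonical automaton of the target. For *RPNI* [16] and for Angluin's algorithm [2] it is the minimal *DFA*. *DeLeTe2* [12] and *NL\** [8] output residual automata (*RFSA*), and the algorithm of [6] outputs the universal automaton. All these automata can be exponentially larger than a smallest *NFA*.

Vázquez de Parga, García and Ruiz [18] proposed to infer a language as a union of small automata. They illustrate the gain with three cycles of lengths 2, 3 and 5, which their algorithm finds from five words although the canonical *RFSA* has 30 states. Their theorem guarantees convergence in the limit. It leaves open whether such a gain can be proved in polynomial time for large targets.

In the worst case it cannot. Under standard cryptographic assumptions, neither *NFAs* nor unions of *DFAs* are learnable in polynomial time, even with membership queries [3]. Multiplicity automata [5] handle unions that are disjoint or have a bounded number of terms. On the average, Trakhtenbrot and Barzdin [17] showed that one random *DFA* can be recovered from the words of logarithmic length. Freund et al. [13] allowed an arbitrary deterministic graph with random labels, and Cheng [11] recently learned one random *DFA* from long random words. For random non deterministic automata, the growth caused by determinization is studied in [10].

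We prove that the gain is available in two settings.

- **Random unions, from examples** (Theorem 1). A union of up to $n^\varepsilon$ random *DFAs* is identified exactly from the words of logarithmic length, and hence from polynomially many random examples of uniformly chosen length. We require that neither final states nor negative words be too rare. Every *RFSA* for a union of $k$ terms has at least $n^{k/2}$ states (Proposition 3).
- **Adversarial transitions, from queries** (Theorem 2). Suppose that no word reaches more than $1/(2f)$ states of an $n$-state *NFA*, and that some letters act as permutations with orbits of size at least $Cf^{-8}\log n$. If the states are final with probability $f$, the language is learned exactly as an *NFA* with at most $n$ states.

These statements hold with high probability. Both algorithms use one observation: the proportion of suffixes that make several prefixes negative at once measures the number of states that those prefixes reach.

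Several of our tools have ancestors. Proposition 2 is a superimposed code property in the sense of [14]. Grouping samples by pairwise overlap is used for dictionary learning in [4]. The halving step of Proposition 7 is the partial identification argument of [19].

Section 2 fixes the notation and Section 3 studies random unions. Section 4 presents and analyzes the algorithms, Section 5 gives two examples, and Section 6 concludes.

## 2 Preliminary Definitions and Notation

### 2.1 Finite Automata

The alphabet $\Sigma$ is fixed and has $\sigma\ge2$ letters. The empty word is $\lambda$. For an *NFA* $(Q,\Sigma,\delta,I,F)$, the set of words accepted from a state $q$ is $R_q$. In a *DFA* we write $q\cdot u$ for the state reached from $q$ by $u$.

The *residuals* of $L$ are the languages $u^{-1}L=\{v:uv\in L\}$. A *RFSA* for $L$ is an *NFA* for $L$ in which every $R_q$ is a residual of $L$. The minimal *DFA* is a *RFSA*, and the universal automaton has a state for each residual. So a lower bound for *RFSAs* applies to both.

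### 2.2 Grammatical Inference

A *sample* of $L$ is a pair of finite sets $D_+\subseteq L$ and $D_-\subseteq\Sigma^*-L$. A *membership query* asks whether a word is in $L$. An *equivalence query* proposes an *NFA* and receives either a confirmation or a misclassified word. The running time of a query algorithm may depend polynomially on the length of the longest such word.

### 2.3 Random Automata

A *random DFA* has $n$ states, a fixed initial state, and independent uniformly distributed targets for its $\sigma n$ transitions. Each state is final with probability $f$, independently of everything else. "With high probability" (w.h.p.) means with probability tending to 1 as $n\to\infty$, uniformly over the allowed values of the other parameters.

To *explore* a word from a state is to disclose the transitions used in reading it. A state is *seen* if the exploration starts at it or a disclosed transition enters it. A disclosed transition is a *collision* if its target was already seen. Each newly disclosed target is uniform. So if at most $N$ transitions are disclosed and at most $N$ states are seen, then

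$$\Pr(\text{at least } r \text{ collisions})\le (N^2/n)^r. \tag{1}$$

When words are explored from one state, the transitions that are not collisions form a tree. The number of collisions is therefore the number of independent cycles in the disclosed graph, directions being ignored. It does not depend on the order of exploration. Two different words that lead to the same state force a collision.

We use the bounded differences inequality [15]. If $X$ is a function of independent variables, and changing the $i$-th variable changes $X$ by at most $c_i$, then

$$\Pr(|X-\mathbb EX|\ge\eta)\le2\exp\Big(-2\eta^2\Big/\sum_i c_i^2\Big). \tag{2}$$

## 3 Random Unions of Automata

The first proposition concerns one random *DFA*. Much finer descriptions of its graph are known [1,9,17]. We give a proof because we need a polynomially small probability of failure.

**Proposition 1.** *There are constants $c,C_0>0$ with the following property. Let $d=\lceil C_0\log n\rceil$ and $m=\lfloor\frac12\log_\sigma n\rfloor$, and let $s,\iota$ be fixed states of a random DFA. For large $n$, with probability at least $1-n^{-c}$:*

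1. *every state accessible from $s$ is reached from it by a word of length at most $d$;*
2. *for every $u\in\Sigma^m$, the state $\iota\cdot u$ is accessible from $s$.*

*Proof.* Search breadth first from $s$, taking the successive targets from an infinite sequence $X_1,X_2,\dots$ of independent uniform states. Put $U_i=|\{s,X_1,\dots,X_{\sigma i}\}|$. If $b_r$ states lie within distance $r$ of $s$, then $b_{r+1}=U_{b_r}$.

Let $\beta=1-1/(2\sigma)$. Since $e^{1/2-\sigma}<1/(2\sigma)$, we have $1-e^{-\sigma\beta}>\beta$. By concavity there is $\gamma\in(0,1)$ such that

$$\mathbb EU_i\ge n(1-e^{-\sigma i/n})\ge(1+2\gamma)i\qquad(i\le\beta n).$$

Apply (1) for $i\le n^{1/3}$ and (2) for larger $i$. Except with probability $O(n^{-1/3})$, we get $U_i\ge(1+\gamma)i$ for all $i\le\beta n$. Thus $b_r>\beta n$ for some $r=O(\log n)$.

From then on, a transition enters an unseen state with probability at most $1/(2\sigma)$. The expected size of each layer is therefore at most half the size of the previous one. After $\lceil2\log_2n\rceil$ more layers the search has ended, except with probability $1/n$. This proves 1.

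Now condition on the accessible set $W$ and its transitions, with $|W|>\beta n$. The other transitions are still independent and uniform. If $\iota\cdot u\notin W$, the whole walk of $u$ stays outside $W$. The expected number of such walks of length $i$ without a repeated state is at most $2^{-i}$. The expected number that end at their first repetition is at most $\sum_i2^{-i}\sigma(i+1)/n=O(1/n)$. So 2 fails with probability at most $2^{-m}+O(1/n)$. ∎

Fix $\varepsilon=\min(1/100,\,c/4)$ and put $K=n^\varepsilon$. Let $h$ be the least integer with $\sigma^h\ge K^8$. Until the end of Section 4.1, $n$ is assumed large.

**Definition 1.** *Let $k\le K$, $f\ge1/K$ and $(1-f)^k\ge1/K$. A* random union *is a language $L=L(\mathcal A_1)\cup\dots\cup L(\mathcal A_k)$, where the $\mathcal A_j$ are independent random DFAs with disjoint state sets $Q_j$ and initial states $\iota_j$.*

Some lower bound on $(1-f)^k$ is needed for examples to be informative. This number is the probability that a given word is negative. If it is $n^{-\omega(1)}$, then polynomially many words drawn independently of the target are all positive w.h.p.

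**Definition 2.** *Two states $s,s'\in Q_j$ are* apart *if $s\cdot v\ne s'\cdot v$ for some $v\in\Sigma^h$.*

States that are not apart accept the same words of length at least $h$.

**Lemma 1.** *Suppose an exploration from one state has at most one collision and discloses all walks of length $h$ from a state $q$. Then each state equals $q\cdot v$ for at most $h+1$ words $v\in\Sigma^h$.*

*Proof.* The disclosed graph is a tree with at most one extra transition. A walk between two given states is determined by the number of times it uses that transition. ∎

**Proposition 2.** *W.h.p. every state accepts some word of length $h$, and the following holds for all $j$, all $s\in Q_j$ and all $(q_1,\dots,q_k)\in Q_1\times\dots\times Q_k$. If $s$ and $q_j$ are apart, then $R_s-(R_{q_1}\cup\dots\cup R_{q_k})$ contains a word of length $h$.*

*Proof.* Explore all words of length $h$ from one state, or from two states of the same automaton. In the second case, treat the second starting state as one more uniform target, which is a collision if it was already seen. Fewer than $K^{10}$ transitions and states are involved. Both $kn(K^{20}/n)^2$ and $kn^2(K^{20}/n)^3$ tend to 0.

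So by (1), w.h.p. every exploration from one state has at most one collision, and every exploration from two states has at most two. In the latter case the disclosed graph, if connected, has at most one cycle. Fix transitions with these properties.

Let $s,s'$ be apart. Call a word $w$ with $|w|\le h$ *merging* if $s\cdot w=s'\cdot w$ and no proper prefix of $w$ has this property. We claim that there are at most three merging words.

If there is one, the disclosed graph is connected. Follow $w$ forwards from $s$ and then backwards to $s'$. This path determines $w$ and has equally many forward and backward steps. It is reduced, meaning that it never immediately retraces an edge, because its two middle transitions are different.

In a tree there is only one reduced path from $s$ to $s'$. In a graph with one cycle, such a path is determined by its net number of crossings of a fixed edge of the cycle. There are two cases.

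- If the cycle is directed, changing that number changes the difference between forward and backward steps. Only one value is then possible.
- Otherwise the graph has no directed cycle, so each half of the path crosses the edge at most once. The net number is $-1$, $0$ or $1$.

This proves the claim.

Choose $v_0\in\Sigma^h$ with $s\cdot v_0\ne s'\cdot v_0$. For $i=0,1,2,3$, consider the family of words of length $h$ that first differ from $v_0$ at position $i+1$. A merging word is not a prefix of $v_0$, so it is a prefix of members of at most one family. Hence $s\cdot v\neq s'\cdot v$ for at least $\sigma^{h-4}$ words $v\in\Sigma^h$.

Take $s'=q_j$. Each of these words involves $k+1$ different states $s\cdot v,\ q_1\cdot v,\dots,q_k\cdot v$. By Lemma 1, each state is involved in at most $2(h+1)$ words. We can therefore select greedily at least

$$\frac{\sigma^{h-4}}{2(k+1)(h+1)}\ge K^6$$

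words that involve disjoint sets of states. Each belongs to the required difference with probability $f(1-f)^k\ge K^{-2}$, independently of the others. All fail with probability at most $e^{-K^4}$, while there are at most $kn^{k+1}\le e^{K^2}$ choices of $s,q_1,\dots,q_k$.

Finally, each state reaches at least $\sigma^h/(h+1)\geq K^7$ states by words of length $h$. None of them is final with probability at most $e^{-K^6}$. ∎

**Corollary 1.** *W.h.p. the following hold for all choices of states.*

1. *$R_s\subseteq R_{q_1}\cup\dots\cup R_{q_k}$, where $q_i\in Q_i$, if and only if this inclusion holds on $\Sigma^{\le h}$.*
2. *Two states of one $\mathcal A_j$ are equivalent if and only if they accept the same words of $\Sigma^{\le h}$.*

*Proof.* Let $s\in Q_j$. If $s$ and $q_j$ are apart, Proposition 2 refutes both the inclusion and their equivalence by a word of length $h$. Otherwise only words shorter than $h$ can refute either statement. ∎

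**Proposition 3.** *W.h.p. every RFSA for a random union has at least $n^{k/2}$ states.*

*Proof.* Write $u\sim u'$ if, for every $j$, the states $\iota_j\cdot u$ and $\iota_j\cdot u'$ are not apart. This is an equivalence relation. By Proposition 2, all residuals are non empty, and $u'^{-1}L\subseteq u^{-1}L$ implies $u\sim u'$. A *RFSA* must have, for every $u$, a state whose language is a residual contained in $u^{-1}L$. So it has at least as many states as $\sim$ has classes.

Draw $u,u'$ independently and uniformly from $\Sigma^\ell$, where $\ell=\lceil k\log_\sigma n\rceil$, and fix a letter $a$. If $u\ne u'$ and $u\sim u'$, exploring $ua^h$ and $u'a^h$ gives a collision in each of the $k$ automata. By (1) and independence,

$$\Pr(u\sim u')\le n^{-k}+\big((2\ell+2h+1)^2/n\big)^k\le2n^{-0.9k}.$$

By Markov's inequality, w.h.p. the probability of $u\sim u'$ given the automata is at most $n^{-k/2}$. That probability is at least the reciprocal of the number of classes. ∎

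## 4 Two Algorithms for Inference Using Non Deterministic Finite Automata

### 4.1 Inference of Random Unions from Examples

For words $y,y'$, let $rej(y,y')$ be the proportion of $v\in\Sigma^h$ such that $yv\notin L$ and $y'v\notin L$. Put

$$p_0=(1-f)^{2k},\qquad \Delta=(1-f)^{2k-1}-p_0\ge K^{-3},\qquad t=\lceil3\log_\sigma n\rceil .$$

We say that $y$ and $y'$ are *linked* if $rej(y,y')\ge p_0+\frac34\Delta$. A link is meant to show that the two words meet in one of the automata.

Algorithm 1 collects many words that meet a fixed word $x$ in the same automaton. Intersecting their residuals then removes the contribution of all the other automata on short suffixes.

---

**Algorithm 1.**

**Input:** $n,k,f$, and a sample $(D_+,D_-)$ containing all words of length at most $t+d+h+1$.

**Output:** An *NFA*.

**Method:**

1. Draw a word $x$ and $\lceil nK^7\rceil$ further words, independently and uniformly from $\Sigma^t$.
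2. Keep the further words that are linked to $x$. Divide them into the connected classes of the link relation.
3. **For every** class $Y$, build a separate automaton as follows.
   - Let $T=\{v\in\Sigma^{\le d+h+1}: yv\in D_+\text{ for all }y\in Y\}$.
   - For $|z|\le d+1$, let $sig(z)=\{v\in\Sigma^{\le h}:zv\in T\}$.
   - The states are the sets $sig(z)$ with $|z|\le d$. Those containing $\lambda$ are final.
   - For $|z|\le d$, add the transition $(sig(z),a,sig(za))$ whenever $sig(za)$ is a state.
4. Add the prefix tree of the words of length less than $m$. Its root is the only initial state, and its final states are the words of $D_+$.
5. **For every** $ua\in\Sigma^m$ and every state $S$ built in step 3, add the transition $(u,a,S)$ if $uaS\subseteq D_+$.

---

Put $s_j=\iota_j\cdot x$, and let $Y_j$ be the set of further words $y$ with $\iota_j\cdot y=s_j$.

**Proposition 4.** *W.h.p. the drawn words are all different, the classes of step 2 are exactly $Y_1,\dots,Y_k$, and each has at least $K^4$ elements.*

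*Proof.* The words are different w.h.p. because $\sigma^t\ge n^3$.

Let $\pi_j(s)$ be the proportion of words of $\Sigma^t$ that lead from $\iota_j$ to $s$. The probability that $\pi_j(s_j)<1/(nK^2)$ is at most $K^{-2}$. Otherwise the number of draws that fall in $Y_j$ is binomial with mean at least $K^5$. By Chernoff's bound, w.h.p. $|Y_j|\ge K^4$ for every $j$.

To *expand* a word $y$ is to explore $y\Sigma^h$ from every $\iota_j$. Expanding three words involves fewer than $K^{10}$ transitions and states. By (1), the following statements fail with probabilities $O(K^{20}/n)$, $O(K^{47}/n)$ and $O(K^{74}/n)$ respectively:

- (a) expanding $x$ gives no collision;
- (b) expanding $x$ and any one further word gives at most one collision in total;
- (c) expanding $x$ and any two further words gives at most two.

Fix transitions and words that satisfy them. For two drawn words $y,y'$, let $e(v)$ be the number of indices $j$ with $\iota_j\cdot yv=\iota_j\cdot y'v$. Over the choice of final states,

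$$\mathbb E\,rej(y,y')=\sigma^{-h}\sum_{v\in\Sigma^h}(1-f)^{2k-e(v)}.$$

Changing whether a state $q$ is final changes $rej(y,y')$ by at most $c_q$, the proportion of $v$ for which $yv$ or $y'v$ ends in $q$. Lemma 1 gives $c_q\le2(h+1)\sigma^{-h}$, and $\sum_q c_q\le2k$. By (2), a deviation of $\Delta/5$ has probability at most $2\exp(-K/(50(h+1)))$. So w.h.p. every pair with mean at least $p_0+\Delta$ is linked, and no pair with mean at most $p_0+\Delta/2$ is linked. We now compute the means.

*Two words of $Y_j\cup\{x\}$.* Here $e(v)\ge1$ for every $v$, so the mean is at least $p_0+\Delta$. If $y\in Y_j$, the single collision allowed by (b) lies in $\mathcal A_j$. In particular the sets $Y_j$ are disjoint.

*The word $x$ and a word $y$ in no $Y_j$.* Suppose $\iota_j\cdot xv=\iota_j\cdot yv$, and let $w$ be the shortest prefix of $v$ with this property. Then $w\ne\lambda$. The state $\iota_j\cdot xw$ is entered by two disclosed transitions, so it is the target of the unique collision. By (a), this determines $j$ and $w$. Thus $e(v)=1$ on at most half of $\Sigma^h$ and $e(v)=0$ elsewhere. The mean is at most $p_0+\Delta/2$.

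*Words $y\in Y_j$ and $y'\in Y_i$ with $i\ne j$.* By (b), expanding $x$ and $y'$ gives no collision in $\mathcal A_j$. Hence $\iota_j\cdot y'v\ne\iota_j\cdot xv=\iota_j\cdot yv$. The same argument applies to $\mathcal A_i$. These two automata account for both collisions allowed by (c), so the others have none. Thus $e(v)=0$ for all $v$, and the mean is $p_0$. ∎

**Proposition 5.** *W.h.p., for every $j$, the set $T$ computed from $Y_j$ is $R_{s_j}\cap\Sigma^{\le d+h+1}$.*

*Proof.* If $v\in R_{s_j}$, then $yv\in L$ for all $y\in Y_j$. For the converse it suffices to find, for each $v\in\Sigma^{\le d+h+1}$, a word $y\in Y_j$ such that all the other automata reject $yv$.

Condition on $\mathcal A_j$ and on the drawn words, assuming that these are different and that $|Y_j|\ge K^4$. The other automata are still random. Explore $\lceil K^4\rceil$ words of $Y_j$ in them. By (1) there is no collision, except with probability at most $K^{12}/n$. The end states are then all different, and none of their outgoing transitions has been disclosed.

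Fix $v$ and perform trials as follows. Choose one of these words $y$ whose end states have not been visited in an earlier trial. Explore $v$ from those states, and disclose whether the states reached are final.

A trial visits at most $k(|v|+1)\le K^2$ states, so we can perform $\lfloor K^2\rfloor$ trials. Given the past, a trial has no collision with probability at least $1/2$. In that case it is not yet known whether the states reached are final, and all of them are non final with probability at least $1/K$. So all trials fail with probability at most $e^{-K/3}$.

Summing the first error over $j$, and the second over the polynomially many pairs $(j,v)$, completes the proof. ∎

**Theorem 1.** *Let $L$ be a random union as in Definition 1. Given $n,k,f$ and the classification of all words of length at most $\ell_0=t+d+h+1=O(\log n)$, Algorithm 1 runs in polynomial time. W.h.p. over the target and the choices of the algorithm, it outputs an NFA for $L$ with at most $kn+\sqrt n$ states.*

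*Proof.* Every set of words handled has polynomial size, so the time is polynomial.

We first transfer Proposition 1 to the random state $s_j$. Call $s\in Q_j$ *bad* if its conclusion fails for $s$ and $\iota_j$. The expected number of bad states is at most $n^{1-c}$. Exploring two independent words of length $t$ gives

$$\mathbb E\sum_s\pi_j(s)^2\le\sigma^{-t}+(2t+1)^2/n .$$

By the Cauchy–Schwarz inequality, $s_j$ is bad with probability $O(tn^{-c/2})$. Since $k\le n^{c/4}$, w.h.p. no $s_j$ is bad.

Assume this, together with the conclusions of Corollary 1 and Propositions 4 and 5. In the class $Y_j$ we have $sig(z)=R_{s_j\cdot z}\cap\Sigma^{\le h}$. Every state accessible from $s_j$ is reached within $d$ letters, and signatures identify states up to equivalence. So step 3 builds the minimal complete *DFA* of $R_{s_j}$, which has at most $n$ states.

By Corollary 1, step 5 adds $(u,a,S)$ exactly when the language of $S$ is contained in $(ua)^{-1}L$. Hence the output accepts only words of $L$.

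Conversely, for $|ua|=m$ the state $\iota_j\cdot ua$ is accessible from $s_j$. Its signature is therefore a state of step 3, and it receives the transition. So all words of $L$ of length at least $m$ are accepted. The shorter ones are accepted by the prefix tree, which has at most $\sqrt n$ states. ∎

**Corollary 2.** *Draw examples by choosing a length uniformly in $\{0,\dots,\ell\}$, where $\ell\ge\ell_0$, and then a uniform word of that length. A random union with known parameters is identified exactly, w.h.p. and in polynomial time, from $(\ell+1)n^{O(1)}$ such examples.*

*Proof.* Each word of length at most $\ell_0$ has probability at least $\sigma^{-\ell_0}/(\ell+1)$. There are polynomially many of them, so w.h.p. all are drawn. ∎

### 4.2 Inference with Adversarial Transitions

We now consider non deterministic targets in which only the final states are random. The symbol $n\geq2$ denotes the total number of states.

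**Definition 3.** *Let $0<f\le1/2$ and $\emptyset\ne\Gamma\subseteq\Sigma$. A structure $(Q,\Sigma,\delta,I)$ with $n$ states is* $(f,\Gamma)$-admissible *if:*

1. *$|\delta(I,u)|\le1/(2f)$ for every word $u$;*
2. *every letter of $\Gamma$ acts as a permutation of $Q$;*
3. *every orbit of the group generated by $\Gamma$ has at least $M=Cf^{-8}\log n$ states, where $C$ is a sufficiently large absolute constant.*

Nothing else is required of the transitions. In particular, different parts of the automaton need not be independent in any sense. Once the structure is fixed, each state is made final independently with probability $f$.

Put $b=1/(2f)$ and $r=\lfloor\log_2b\rfloor+2$. A *test suffix* is generated in $\lceil8\sigma n^2\ln n\rceil$ independent steps. Each step appends nothing with probability $1/2$, and a uniform letter of $\Gamma$ otherwise. For $S\subseteq Q$, let $p(S)$ be the probability that a test suffix $v$ satisfies $\delta(S,v)\cap F=\emptyset$.

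**Proposition 6.** *For an admissible structure, with probability at least $1-1/n$ over $F$,*

$$\big|p(S)-(1-f)^{|S|}\big|\le f^2/10\qquad\text{for all }S\subseteq Q\text{ with }|S|\le br. \tag{3}$$

*Proof.* Let $\Pi_a$ be the permutation matrix of $a\in\Gamma$ on one orbit, and let $P$ be the average of the matrices $(\mathrm{Id}+\Pi_a)/2$. For a vector $\varphi$ with sum zero, convexity and the parallelogram law give

$$\|\varphi P\|^2\le\|\varphi\|^2-\frac1{4|\Gamma|}\sum_{a\in\Gamma}\|\varphi-\varphi\Pi_a\|^2 .$$

Join a largest and a smallest coordinate by a path with fewer than $n$ edges. The Cauchy–Schwarz inequality shows that the last sum is at least $(\max\varphi-\min\varphi)^2/n\ge\|\varphi\|^2/n^2$.

So each step multiplies the squared distance to the uniform distribution by at most $1-1/(4\sigma n^2)$. A test suffix therefore sends a given state to any given state with probability at most $1/M+1/n\le2/M$.

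Test suffixes act as permutations, so $\mathbb E\,p(S)=(1-f)^{|S|}$. Changing whether $q$ is final changes $p(S)$ by at most $c_q=\Pr(q\in\delta(S,v))$. We have $c_q\le2|S|/M$ and $\sum_qc_q=|S|$. By (2), a given $S$ violates (3) with probability at most

$$2\exp\big(-f^4M/(100\,b^2r^2)\big).$$

There are at most $(n+1)^{br}$ sets. The union bound needs $M$ to be a constant multiple of $f^{-4}(br)^3\log n$, which is $O(f^{-8}\log n)$. ∎

For a finite set $U$ of words, the *pattern* of a state $q$ is $\{u\in U:q\in\delta(I,u)\}$. It is the part of the left language of $q$ that lies in $U$.

**Proposition 7.** *Assume (3). Given $U$, the non empty patterns can be computed with membership queries and error probability at most $\eta$. The time is polynomial in $n$, the total length of $U$ and $\log(1/\eta)$.*

*Proof.* For $Z\subseteq U$ with $|Z|\le r$, let $S_Z=\bigcup_{u\in Z}\delta(I,u)$. Then $p(S_Z)$ is the probability that $uv\notin L$ for all $u\in Z$. We can estimate it within $f^2/10$ by sampling. This takes polynomial time, since $1/f\le n$ by Definition 3.

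We have $|S_Z|\le br$ and $(1-f)^{br}\ge2^{-r}\ge f/2$. So $(1-f)^{|S_Z|}$ differs by at least $f^2/2$ from every other power of $1-f$. Rounding the estimate to the nearest power gives $|S_Z|$ exactly.

Let $X,Y\subseteq U$ with $X\ne\emptyset$ and $|X|+|Y|\le r$. By inclusion and exclusion, the number of states whose pattern contains $X$ and avoids $Y$ is

$$\sum_{Z\subseteq X}(-1)^{|Z|+1}\,|S_{Z\cup Y}| .$$

This sum has at most $2^r\le4b$ terms.

Keep a list of the patterns found so far, with their multiplicities. Let $N(X,Y)$ be the above count after subtracting the listed states. If $N(\{u\},\emptyset)=0$ for all $u$, the list is complete. Otherwise start from $X=\{u\}$ and $Y=\emptyset$, where $0<N(X,Y)\le b$.

While some $z\in U$ satisfies $0<N(X\cup\{z\},Y)<N(X,Y)$, add $z$ to $X$ or to $Y$, whichever gives the smaller count. The count stays positive and is at least halved. So there are at most $\lfloor\log_2b\rfloor$ additions, and no test involves more than $r$ words.

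When no such $z$ exists, all the counted states have the same pattern, namely $\{z:N(X\cup\{z\},Y)>0\}$. Add it to the list with multiplicity $N(X,Y)$. This procedure is repeated at most $n$ times. ∎

---

**Algorithm 2.**

**Input:** $n,f,\Gamma$, and access to membership and equivalence queries.

**Output:** An *NFA*.

**Method:** Start with $U=\{\lambda\}$ and repeat the following steps.

1. Compute the non empty patterns over $U$.
2. Build the automaton $\mathcal H_U$ whose states are these patterns.
   - $X$ is initial if $\lambda\in X$.
   - $X$ is final if $X\subseteq L$.
   - $(X,a,X')$ is a transition if $Xa\cap U\subseteq X'$.
3. Ask whether $\mathcal H_U$ accepts $L$. **If** it does, return it. **Otherwise** add all prefixes of the counterexample to $U$.

---

**Theorem 2.** *Let $(Q,\Sigma,\delta,I)$ be any $(f,\Gamma)$-admissible structure with $n$ states, and let each state be final independently with probability $f$. With probability at least $1-1/n$ over the final states, the following holds. For every $\eta>0$ and every choice of counterexamples, Algorithm 2 returns, with probability at least $1-\eta$, an NFA for the target with at most $n$ states. It asks $O(n^3)$ equivalence queries, and its time is polynomial in $n$, $\log(1/\eta)$ and the length of the longest counterexample.*

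*Proof.* Assume (3), and suppose that all patterns are computed correctly. Clearly $\mathcal H_U$ has at most $n$ states. We show that it classifies every word of $U$ correctly.

Let $u\in U\cap L$ and take an accepting run of the target on $u$. Since $U$ is closed under prefixes, the states of this run have non empty patterns. These patterns satisfy the three conditions of step 2, so they form an accepting run of $\mathcal H_U$.

Conversely, suppose $\mathcal H_U$ reaches $X$ on a word $u\in U$. Induction on $|u|$ gives $u\in X$. If $X$ is final, then $u\in L$.

As $U$ grows, the partition of $Q$ by patterns is refined and the set of states with empty pattern shrinks. Together they change at most $n$ times. While neither changes, the states of successive hypotheses correspond to each other, and transitions and final states can only be lost. Each counterexample forces a loss, because the next hypothesis classifies it correctly. So there are at most $(n+1)(\sigma n^2+n+1)$ equivalence queries.

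Apply Proposition 7 in each round, with $\eta$ divided by this number. ∎

**Remark.** Under the assumptions of [3], neither the random final states nor the permutation letters can be omitted. Let $\mathcal B$ be any *NFA* with $n_0\geq2$ states.

- Suppose the final states could be chosen by the adversary. Take the product of $\mathcal B$ with a cyclic counter of polynomial size, advanced by a new letter and ignored for acceptance. This structure is admissible for $f=1/(2n_0)$, and learning it is as hard as predicting $L(\mathcal B)$.
- Suppose conditions 2 and 3 of Definition 3 were omitted. Take $f=n_0^{-2}$, and let a new letter $\#$ lead from every final state of $\mathcal B$ to the same $\lfloor1/(2f)\rfloor$ new states. With probability bounded away from zero, random final states give the language $L(\mathcal B)\#$.

## 5 Two Examples

### 5.1 Random Unions

Take the usual value $f=1/2$ and $k=\lfloor\varepsilon\log_2n\rfloor$. W.h.p. Algorithm 1 finds an equivalent *NFA* with $O(n\log n)$ states, while every *RFSA* has $n^{\Omega(\log n)}$ states.

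With $k=\lfloor n^\varepsilon\rfloor$ and $f=1/k$, the two sizes become $O(n^{1+\varepsilon})$ and $n^{\Omega(n^\varepsilon)}$. In both cases, an algorithm that outputs a *DFA*, a *RFSA* or the universal automaton cannot even write a correct answer in polynomial time.

### 5.2 Unions of Cycles with Arbitrary Additional Letters

The example of [18] can be enlarged as follows. For large $k$, choose $k$ different primes $n_1,\dots,n_k$ between $k^9$ and $2k^9$. Take $k$ *DFAs* in which the letter $a$ is a cycle through all $n_j$ states and the other letters are arbitrary. Their union is $(1/(2k),\{a\})$-admissible and has $n\le2k^{10}$ states, so Theorem 2 applies.

Suppose now that the other letters are permutations too, and that (3) holds. Every reachable set has $k$ elements, and the words $a^i$ reach $n_1\cdots n_k$ different sets. For different reachable sets $S,S'$, inequality (3) gives $p(S\cup S')<p(S)<1$. So their residuals are non empty and pairwise incomparable, and each must be a state of every *RFSA*. Every *RFSA* thus has at least $k^{9k}$ states, while Algorithm 2 returns at most $2k^{10}$.

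## 6 Conclusions

In two random models, *NFAs* can be inferred exactly in time polynomial in the size of the generating automaton, even when all residual automata for the language are exponentially larger. For random unions, short examples suffice. With queries and suitable permutation letters, the transitions need not be random.

Some questions remain. The constant $\varepsilon$ is small and the polynomials have large degree, and we report no experiments. The theorems concern our two algorithms, not *WASRI* or the corpus of [18]. Theorem 1 also needs the parameters of the source. It would be interesting to extend it to every polynomial $k$ and to the whole range $(1-f)^k\ge n^{-O(1)}$. Another problem is to replace the permutations of Theorem 2 by suffixes that keep different states apart with only non negligible probability.
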